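# How Far Can the Additive Tree Be Pruned? Size versus Revenue in Fleet-Oblivious Ridesharing Indexes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Grouping-based ridesharing planners first list the groups of requests that can share a ride, and only then assign vehicles. With $n$ requests and capacity $C$, such a list (*e.g.*, the additive tree of Zeng *et al.*) may hold $\Theta(n^C)$ groups. We ask how many groups must be kept so that *every* fleet can still earn an $\alpha$ fraction of its optimal revenue. We study the worst case over metric travel times, for fixed $C$ and $\alpha$.

For $\alpha>1-1/C$ the answer is $n^{C-o(1)}$, so the exponent of the full tree is optimal. For any constant $\alpha$ it is $n^{\Theta(C)}$. When the requests share one destination and one deadline, the optimal exponent is $\Theta(1+\alpha C/\log(2/\alpha))$ for all $C$ and $\alpha$. In that setting, a sampled index of polynomial size, with degree independent of $C$, retains a $\Theta(\log C/C)$ fraction of the revenue. This is optimal, while truncating the tree guarantees only $\Theta(1/C)$. For arbitrary destinations and deadlines, we determine the exponent within a factor $O(\log(2/\alpha))$.

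## 1. INTRODUCTION

Many ridesharing planners work in two phases [4, 13, 15]. The first enumerates the groups of requests that can travel together, and the second gives a group to each vehicle. Zeng, Tong, Song and Chen [15] store the groups in an index called the *additive tree*. Their algorithm GAS lets each vehicle in turn take the most profitable remaining group, which earns half of the optimal revenue.

The tree depends only on the requests and the maximum capacity $C$. Hence one tree serves any fleet, wherever its vehicles turn out to be. Its size, however, can be $\Theta(n^C)$, although a plan uses at most $n$ groups. *How much of the tree can be discarded before the fleet is known?* Two gaps in existing work leave this unanswered.

**Limitation 1.** The pruning rules of [15] remove infeasible groups, or use the vehicles' locations. They do not trade revenue for size. Cutting the tree at level $\lceil\alpha C\rceil$ does retain an $\alpha$ fraction of the revenue, but we know of no better guarantee.

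**Limitation 2.** The usual lower bounds for sparsifying matchings [9] let an adversary delete vertices until only a hidden matching is left. A fleet cannot delete requests for free, since the requests it serves count as revenue. Moreover, a vehicle's location constrains only the first leg of its route, and the vehicle may skip any request. So it is unclear whether more than polynomially many groups, with degree independent of $C$, are ever needed.

Our **contributions** are as follows. They are worst-case bounds over metric travel times, for fixed $C$ and $\alpha$.

- Retaining more than a $1-1/C$ fraction of the revenue requires $n^{C-o(1)}$ groups. Retaining an $\alpha$ fraction requires $n^{\Omega(1+\alpha C/\log(2/\alpha))}$ groups. Both bounds hold for every scheduling algorithm, even with unit payments, one destination and one deadline.
- For one destination and one deadline, with arbitrary payments, we construct an index of $n^{O(1+\alpha C/\log(2/\alpha))}$ groups on which GAS itself earns an $\alpha$ fraction. Thus the logarithm is part of the true answer, and truncation is not optimal.

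Sec. 2 defines the problem. Sec. 3 proves the lower bound and Sec. 4 presents the index. Sec. 5 discusses related work and Sec. 6 concludes.

## 2. PROBLEM STATEMENT

### 2.1 Preliminaries

We use the model of [15], with all requests released at time 0. Travel times $\mathsf{dist}$ form a metric. Logarithms and the Shannon entropy $H$ are in base 2.

**Definition 1 (Requests and Vehicles).** *A request $r$ has an origin, a destination, a deadline and a payment $p_r>0$. A vehicle $w$ has a location $o_w$ and a capacity $c_w\le C$. It **can serve** a set $g$ of requests if $|g|\le c_w$ and some route from $o_w$ picks up each request of $g$ and then delivers it no later than its deadline.*

A vehicle that can serve $g$ can serve every subset of $g$. A *fleet* $W$ is a finite collection of vehicles. A *plan* gives them disjoint sets that they can serve. Write $p(g)=\sum_{r\in g}p_r$, and let $OPT(W)$ be the largest total payment of a plan.

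**Definition 2 (Hub Instance).** *In a hub instance, all requests have the same destination $\mathsf{hub}$ and the same deadline $e$.*

Commuters who must catch the same train are an example. In hub instances, distances between requests mean distances between their origins.

### 2.2 Problem Definition and Baseline

**Definition 3 (Faithful Index).** *An index $I$ is a family of sets of at most $C$ requests. A set is **indexed** if it is contained in a member of $I$. The index is **$\alpha$-faithful** if every fleet $W$ has a plan that uses only indexed sets and earns at least $\alpha\cdot OPT(W)$.*

**Definition 4 (Index Exponent).** *For $C\ge2$ and $0<\alpha\le1$, $\kappa(C,\alpha)$ is the infimum of all $\kappa$ such that every instance with $n$ requests has an $\alpha$-faithful index with $O(n^\kappa)$ members. Restricting to hub instances defines $\kappa_{\rm hub}(C,\alpha)\le\kappa(C,\alpha)$.*

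Constants in bounds involving $n$ may depend on $C$ and $\alpha$. Constants in bounds on the exponents are absolute.

**Lemma 1 (Truncation).** $\kappa(C,\alpha)\le\lceil\alpha C\rceil$.

*Proof.* Keep all sets of at most $\lceil\alpha C\rceil$ requests. In an optimal plan, let each vehicle retain its $\lceil\alpha C\rceil$ best-paying requests, or all of them if it has fewer. □

**Table 1: The index exponent**

| Setting | Truncation | This paper |
|---|---|---|
| $\alpha>1-1/C$ | $\le C$ | $=C$ |
| Constant $\alpha$ | $O(C)$ | $\Theta(C)$ |
| Any $\alpha$ | $\le\lceil\alpha C\rceil$ | $\Omega(1+\alpha C/\log(2/\alpha))$ |
| Any $\alpha$, hub instances | $\le\lceil\alpha C\rceil$ | $\Theta(1+\alpha C/\log(2/\alpha))$ |

## 3. THE LOWER BOUND

### 3.1 Overview

**Main Idea.** The requests form $C$ layers, and a route visits one request per layer. Between consecutive layers we place a *switch* with a random key. The fleet's locations encode all the keys, and each key singles out a permutation between the two layers. An edge that strays far from this permutation touches a small set of *bad* requests. Bad requests pay in full, but there are too few of them to matter. A stored group is therefore useful only if it has guessed many independent keys.

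### 3.2 A Keyed Switch

Call the elements of $[N]=\{0,\dots,N-1\}$ *addresses*.

**Lemma 2.** *For every $\varepsilon\in(0,1)$ there are an integer $b$ and a real $\gamma>0$ with the following property. For $N=2^{bs}$ and all large $s$, there exist*

- *a set $Z$ of at most $N^\varepsilon$ tags, with a relation "tag $z$ fits address $a$";*
- *a set of triples $E\subseteq[N]\times Z\times[N]$;*
- *a random key, which determines a permutation $\pi$ of $[N]$, a set of **allowed** tags and a set $B\subseteq[N]$,*

*such that:*

1. *exactly one allowed tag $z(a)$ fits each address $a$;*
2. *$\mathbb E|B|\le N^{1-\gamma}$;*
3. *if $a,\pi(a)\notin B$, then $(a,z(a),\pi(a))\in E$;*
4. *for each $(a,z,y)\in E$, $\Pr[z\text{ is allowed and }a,y\notin B]\le N^{\varepsilon-1}$.*

*The sets $Z,E$ and the fitting relation do not depend on the key.*

*Proof.* Choose $b$ with $\varepsilon b\ge\max\{4,\log(2b+2)\}$, and let $L=2^b$.

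*One digit.* Let $\mathrm{len}(a)$ be the bit length of $a\in[L]$, with $\mathrm{len}(0)=0$. A digit key is a uniformly random map $c:\{0,\dots,b\}\to\{0,1\}$ with $c(0)=0$. A digit tag is a pair $(l,\beta)\in\{0,\dots,b\}\times\{0,1\}$. It fits $a$ if $l=\mathrm{len}(a)$, and it is allowed if $\beta=c(l)$.

Put $\mathrm{pos}(a,0)=a$ and $\mathrm{pos}(a,1)=2L-1-a$. The key places $a$ at position $P_c(a)=\mathrm{pos}(a,c(\mathrm{len}(a)))$. These positions are distinct. Let $\pi_c(a)$ be the number of digits placed before $a$. For $l=\mathrm{len}(a)\ge1$,

$$
\begin{aligned}
\pi_c(a)&=1+\sum_{1\le i<l}(1-c(i))2^{i-1}+a-2^{l-1}&&\text{if }c(l)=0,\\
L-1-\pi_c(a)&=\sum_{1\le i<l}c(i)2^{i-1}+a-2^{l-1}&&\text{if }c(l)=1.
\end{aligned}
$$

So, for fixed $a$, the pair $(c(l),\pi_c(a))$ determines $c(1),\dots,c(l)$. Hence for all $a,\beta,y$,

$$\Pr[c(\mathrm{len}(a))=\beta,\ \pi_c(a)=y]\le2^{-\mathrm{len}(a)}.\tag{1}$$

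Let $v_0<\dots<v_{L-1}$ be the occupied positions, and set $\psi_c(y)=\sum_{i<y}(v_i+\frac12)$. From $y$ to $y+1$, the function $v_ry-\psi_c(y)$ changes by $v_r-v_y-\frac12$. This is at least $\frac12$ for $y<r$ and at most $-\frac12$ for $y\ge r$. Thus, with $\varphi_c(a)=\max_y\,(P_c(a)y-\psi_c(y))$,

$$P_c(a)\,y\le\varphi_c(a)+\psi_c(y)-\tfrac12\mathbf 1[y\ne\pi_c(a)],\tag{2}$$

with equality when $y=\pi_c(a)$. Let $\bar\varphi,\bar\psi$ be the means of $\varphi_c(a),\psi_c(a)$ over a random key and an independent uniform digit.

*Many digits.* Identify $[N]$ with $[L]^s$. The key consists of $s$ independent digit keys $c_1,\dots,c_s$. Tags, fitting, being allowed and $\pi$ are defined coordinatewise. Then $|Z|=(2b+2)^s\le N^\varepsilon$, and property 1 holds.

Let $\eta=1/(8b)$. Put $a$ in $B$ unless

$$\Big|\sum_i\varphi_{c_i}(a_i)-s\bar\varphi\Big|\le\eta s,\quad\Big|\sum_i\psi_{c_i}(a_i)-s\bar\psi\Big|\le\eta s,\quad\sum_i\mathrm{len}(a_i)\ge(b-2)s.$$

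For a random key and a uniform $a$, each sum has independent terms, bounded in terms of $b$. The mean bit length exceeds $b-1$. Hoeffding's inequality therefore gives property 2 for some $\gamma=\gamma(b)>0$.

Let $E$ consist of the triples $(a,z,y)$ in which $z=((l_i,\beta_i))_i$ fits $a$ and

$$\sum_i\mathrm{pos}(a_i,\beta_i)\,y_i\ge s(\bar\varphi+\bar\psi-2\eta).$$

Property 3 follows from the equality case of (2).

For property 4, fix $(a,z,y)\in E$. We may assume $\sum_i\mathrm{len}(a_i)\ge(b-2)s$, since otherwise $a\in B$ for every key. If $z$ is allowed and $a,y\notin B$, summing (2) shows that $y$ and $\pi(a)$ differ in at most $8\eta s=s/b$ digits. On the agreeing digits, the bit lengths of $a$ then sum to at least $(b-3)s$. There are at most $2^s$ choices for the agreeing digits. By (1) and independence, the probability is at most $2^s2^{-(b-3)s}\le N^{\varepsilon-1}$. □

**Example 1.** Let $b=2$ and $c(2)=0$. If $c(1)=0$, then $\pi_c$ is the identity. If $c(1)=1$, the digits $0,1,2,3$ are placed at $0,6,2,3$ and mapped to $0,3,1,2$. Digit 2 has the same allowed tag under both keys, but different images. So a single tag does not reveal where its address should go.

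### 3.3 The Hard Instance

**Theorem 1.** *Let $q=\lceil\alpha C\rceil$. For every integer $d\ge1$,*

$$\kappa_{\rm hub}(C,\alpha)\ge1+\frac{\sigma}{d},\qquad\text{where }\sigma=q-1-\Big\lfloor\frac{C-q}{2^{d-1}}\Big\rfloor .$$

*This holds even with unit payments.*

*Proof.* A large $d$ gives $\sigma\ge0$, and the resulting bound implies all cases with $\sigma<0$. So assume $\sigma\ge0$, and fix $\varepsilon\in(0,1)$.

*Switches.* Each request will carry $d$ addresses, held in *registers* $0,\dots,d-1$. Switch $i\in\{1,\dots,C-1\}$ lies between layers $i$ and $i+1$. It acts on register $\delta(i)=\min\{\nu(i),d-1\}$, where $2^{\nu(i)}$ is the largest power of 2 dividing $i$. We use the following fact.

> (∗) Every nonempty run of at most $2^{d-1}$ consecutive switches contains a switch whose register is used by no other switch of the run.

Indeed, the maximum of $\nu$ on an interval is attained only once, and the run contains at most one multiple of $2^{d-1}$.

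Let $\mathrm{prev}(i)$ be the last switch before $i$ on the same register, or 0 if there is none. At layer $j$, call switch $i$

- *passed* if $i<j$;
- *open* if $\mathrm{prev}(i)<j\le i$;
- *pending* if $j\le\mathrm{prev}(i)$.

List the switches by nondecreasing $\mathrm{prev}$. In that order, apply Lemma 2 with a value $\varepsilon_i\le\varepsilon/C$ that is also at most $\gamma_{i'}/(2C)$ for every earlier $i'$. Take $N$ large, with $\log N$ divisible by every $b_i$. This gives $Z_i,E_i$ and, from independent keys, $\pi_i,B_i$. At any layer, the pending switches come after all the others in the list. So for every non-pending $i$,

$$\prod_{i'\text{ pending}}|Z_{i'}|\le N^{\gamma_i/2}.\tag{3}$$

*Requests.* Layer $j\in\{1,\dots,C\}$ has one request for each tuple $(a;z_j,\dots,z_{C-1})$ such that $a\in[N]^d$, $z_i\in Z_i$, and $z_i$ fits $a_{\delta(i)}$ for every open $i$. Thus $n\le CN^{d+\varepsilon}$.

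Join such a request to a request $(a';z_{j+1},\dots,z_{C-1})$ of layer $j+1$, with the same remaining tags, if $a'$ equals $a$ outside register $\delta(j)$ and

$$(a_{\delta(j)},z_j,a'_{\delta(j)})\in E_j.$$

Join all of layer $C$ to the hub. Let $\mathsf{dist}$ be the distance in this undirected graph, capped at $C+1$. All payments are 1 and the deadline is $C$.

A walk of length at most $C$ from layer 1 to the hub must advance at every step. Hence a capacity-$C$ vehicle in layer 1 can serve exactly the subsets of the *forward paths* from its location to layer $C$. The instance does not depend on the keys.

*Few requests are bad.* Call a request *active* if all its tags are allowed. Call it *bad* if $a_{\delta(i)}\in B_i$ for some switch $i$ that is not pending at its layer. By property 1, an active request of a given layer is determined by $a$ and its pending tags. Let $X$ be the number of active bad requests. Property 2 and (3) give

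$$\mathbb EX\le C\sum_iN^{d-\gamma_i/2}=o(N^d).$$

*The fleet.* For each $a^1\in[N]^d$, obtain $a^{j+1}$ from $a^j$ by applying $\pi_j$ to register $\delta(j)$. Let $z_j$ be the allowed tag that fits $a^j_{\delta(j)}$. Register $\delta(i)$ is unchanged across the layers where $i$ is open, so each $(a^j;z_j,\dots,z_{C-1})$ is an active request.

Different choices of $a^1$ give disjoint sequences, because the $\pi_j$ are permutations. By property 3, all but at most $\sum_j2|B_j|N^{d-1}$ of the sequences are forward paths. Place a capacity-$C$ vehicle at the start of each such path. The number $k$ of vehicles satisfies $\mathbb Ek=(1-o(1))N^d$, and $OPT=Ck$. Tags are copied along forward edges, so this fleet can serve only active requests.

*Few indexed sets are useful.* Fix an $\alpha$-faithful index $I$. A *candidate* is an indexed set of $q$ requests that lies on a forward path. There are at most $2^C|I|$ candidates. Call one *useful* if all its requests are active and none is bad.

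Sort a candidate by layer. Its $q-1$ gaps are positive and sum to at most $C-1$. So at most $\lfloor(C-q)/2^{d-1}\rfloor$ gaps exceed $2^{d-1}$, and at least $\sigma$ do not.

Consider such a short gap, from $(a;z_j,\dots)$ in layer $j$ to $(a';\dots)$ in layer $j'$. By (∗), some switch $i\in[j,j')$ is the only one there that acts on $\delta(i)$. Hence $(a_{\delta(i)},z_i,a'_{\delta(i)})\in E_i$. This switch is open at $j$ and passed at $j'$. So if the candidate is useful, the event in property 4 occurs for this fixed triple.

Different gaps give different switches, whose keys are independent. The number $U$ of useful candidates therefore satisfies

$$\mathbb EU\le2^C|I|\,N^{-(1-\varepsilon)\sigma}.$$

*Counting the revenue.* In a plan using indexed sets, at most $U$ vehicles serve $q$ or more requests that are not bad. So for every choice of keys,

$$\alpha Ck\le(q-1)k+CU+X.$$

Since $\alpha C>q-1$, taking expectations gives $|I|=\Omega(N^{d+(1-\varepsilon)\sigma})$. Compare this with $n\le CN^{d+\varepsilon}$, and let $N\to\infty$ and then $\varepsilon\to0$. □

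**Corollary 1.** *(a) $\kappa_{\rm hub}(C,\alpha)\ge2\lceil\alpha C\rceil-C$. In particular, $\kappa=\kappa_{\rm hub}=C$ whenever $\alpha>1-1/C$.*

*(b) $\kappa_{\rm hub}(C,\alpha)=\Omega(1+\alpha C/\log(2/\alpha))$.*

*Proof.* For (a), take $d=1$ and use Lemma 1. For (b), a large $d$ gives $\kappa_{\rm hub}\ge1$, which suffices when $q\le3$. For $q\ge4$, take $d=\lceil\log(8C/q)\rceil$. Then $\sigma\ge q-1-q/4\ge q/2$ and $d\le4\log(2/\alpha)$. □

## 4. A MATCHING INDEX FOR HUB INSTANCES

### 4.1 Construction Method

**Basic Idea.** We sample a route by choosing its two ends and repeatedly inserting midpoints, preferring small detours. A midpoint of an optimal route is hard to guess only if many other requests fit in its place. If those requests are uncontested, they give many good routes. If they are contested, many vehicles can pass through them and exchange the remainders of their routes there, which again gives many good routes. So difficulty at one spacing of the stops becomes freedom at a coarser spacing. This freedom is only $O(\log n)$ bits per stop, so one of $\Theta(\log(1/\alpha))$ spacings must be cheap.

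**Algorithm Details.** Assume $\alpha\le1/32$. Let $q=2^Q$ now be the least power of 2 that is at least $\max\{2,16\alpha C\}$. Set

$$T=\lfloor\tfrac12\log(1/\alpha)\rfloor,\qquad m=q2^T,\qquad q_0=\lceil32\alpha m\rceil\le m,\qquad K=4m^2.$$

Split the requests into *classes* $R_j=\{r:2^j\le p_r<2^{j+1}\}$. Suppose a class has been colored. For requests $a,b$ and a color, the *detour list* orders the requests $y$ of that color by $\mathsf{dist}(a,y)+\mathsf{dist}(y,b)$, with ties broken in a fixed way. Let $\mathrm{rank}(y;a,b)\ge1$ be the position of $y$ in the list of its own color. Write $\mathsf h_n=\sum_{i\le n}1/i$.

> **Algorithm 1: Sampled index**
>
> 1. Let $I$ contain all sets of at most $\min\{q_0,C\}$ requests.
> 2. If $m<C$, repeat steps 3–6 independently $\lceil n^{5+4q/T}\rceil$ times for each nonempty class.
> 3. Color the requests of the class independently and uniformly with $K$ colors.
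> 4. Choose $x_0,x_q$ independently and uniformly from the class.
> 5. Recursively bisect $[0,q]$. For an interval $[i,i']$ with $i'-i\ge2$, draw a uniform color and draw $\rho\in\{1,\dots,n\}$ with probability $1/(\rho\,\mathsf h_n)$. Let $x_{(i+i')/2}$ be entry $\rho$ of that color's detour list for $x_i,x_{i'}$.
> 6. If all the entries exist, add $\{x_0,\dots,x_q\}$ to $I$.

**Complexity Analysis.** The index has $O(n^{q_0}+n^{6+4q/T})$ members, and the running time is larger by a fixed polynomial factor. Since $\alpha\le4^{-T}$, we have $q_0\le1+32q/T$. Also $q\le2+32\alpha C$ and $T\ge\frac14\log(2/\alpha)$. So the exponent is $O(1+\alpha C/\log(2/\alpha))$.

### 4.2 Sampling Analysis

**Definition 5 (Target).** *Take a class $R_j$, a set $B\subseteq R_j$, and $k\ge1$ vehicles that can serve pairwise disjoint $(m+1)$-subsets of $R_j\setminus B$, where $|B|\le qk$. Their **target** $\mathcal G$ is the set of sequences of $q+1$ distinct requests of $R_j\setminus B$ that one of these vehicles can serve in that pickup order.*

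We show that a sample hits each target with reasonable probability. Fix a target. Each of its $k$ sets has a repeated color with probability at most $\binom{m+1}2/K\le1/4$. So with probability at least $1/2$, at least $k/2$ of them have no repeated color. Fix such a coloring.

A *stop* is a pair $(r,\tau)$ with $r\in R_j$ and

$$\min_w\mathsf{dist}(o_w,r)\le\tau\le e-\mathsf{dist}(r,\mathsf{hub}),$$

where $w$ ranges over the $k$ vehicles. Write $(r,\tau)\preceq(r',\tau')$ if $\tau+\mathsf{dist}(r,r')\le\tau'$. By the triangle inequality, $\preceq$ is transitive and a pair lying between two stops is a stop. A *chain* is a $\preceq$-ordered sequence of stops. If a chain consists of $q+1$ distinct requests outside $B$, they form a member of $\mathcal G$, because the vehicle nearest to the first request can serve them.

**Definition 6 (Flow).** *For $0\le t\le T+Q$, let $m_t=m/2^t$. A **$t$-flow** is a finitely supported random chain whose requests $X_0,\dots,X_{m_t}$ always have distinct colors, always lie outside $B$, and satisfy*

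$$\Pr[X_i=r]\le2\cdot4^t/k\quad\text{for all }i,r.$$

*Let $h_t$ be the supremum of $H(X_0,\dots,X_{m_t})/m_t$ over all $t$-flows.*

A uniformly chosen set without repeated colors, with its pickup order and times, is a $0$-flow. Its subsequences are $t$-flows. So $h_t$ is defined, and $0\le h_t\le2\log n$.

For $1\le u\le T+Q-t$, cut a $t$-flow into $m_{t+u}$ consecutive *segments* of $2^u$ steps. Let $\rho_i$ be the rank of the midpoint of segment $i$ with respect to its two ends. Let $\lambda_u$ be the average of $\mathbb E\log\rho_i$ over the segments.

**Lemma 3.** *Every $t$-flow satisfies $\lambda_u\le h_{t+u}+(\log n)/q+O(1)$, where the $O(1)$ term depends only on $m$.*

*Proof.* Let $\ell=m_{t+u}$. Denote the chain by $S$, and the requests at the ends of its segments by $A_0,\dots,A_\ell$. Let $\Gamma$ be the color sequence of $S$. We construct a $(t+u)$-flow of large entropy.

*Alternative midpoints.* Given $S$, choose $Y_1,\dots,Y_\ell$ independently, with $Y_i$ uniform on the first $\rho_i$ entries of the detour list of the midpoint of segment $i$. Let $\tau_i$ be the time of $A_{i-1}$ plus $\mathsf{dist}(A_{i-1},Y_i)$. The detour of $Y_i$ is no larger than that of the midpoint. So $(Y_i,\tau_i)$ is a stop between the ends of the segment.

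Let $F$ be the conditional distribution function of $\tau_i$ given $(\Gamma,Y_i)$. With fresh randomness for each $i$, draw $\xi_i$ uniformly from $(F(\tau_i-),F(\tau_i)]$, and set $G_i=\lceil K\xi_i\rceil$. Then:

- given $(\Gamma,Y_i)$, the quantile $G_i$ is uniform on $\{1,\dots,K\}$;
- among outcomes with the same $(\Gamma,Y_i)$, a larger $G_i$ implies a time $\tau_i$ that is no earlier;
- given $S$, the pairs $(Y_i,G_i)$ are independent.

Let $P$ be the law of $\omega=(S,(Y_i,G_i)_i)$.

*Exchanging routes.* Draw $\omega^0$ from $P$. For $i=1,\dots,\ell$, draw $\omega^i$ from $P$ conditioned on having the same $\Gamma$ and $Y_i$ as $\omega^{i-1}$, and on $G_i(\omega^i)\equiv G_i(\omega^{i-1})+1\pmod K$. Since $G_i$ is conditionally uniform, every $\omega^i$ has law $P$.

Say that a *wrap* occurs if $G_i(\omega^{i-1})=K$ for some $i$. This has probability at most $\ell/K\le1/2$. Without a wrap, the following requests, with their times, form a chain:

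$$A_0(\omega^0)\preceq Y_1(\omega^0)\preceq Y_1(\omega^1)\preceq A_1(\omega^1)\preceq Y_2(\omega^1)\preceq Y_2(\omega^2)\preceq\cdots$$

Let $D_i=B\cup\{y:P[Y_i=y]>1/k\}$, so that $|D_i|\le(q+1)k$. Define $V_0=A_0(\omega^0)$ and

$$V_i=\begin{cases}Y_i(\omega^{i-1})&\text{if }Y_i(\omega^{i-1})\notin D_i,\\A_i(\omega^i)&\text{otherwise.}\end{cases}$$

These requests lie outside $B$. Their colors occupy different positions of the common sequence $\Gamma$, so they are distinct. Also $\Pr[V_i=r]\le(1+2\cdot4^t)/k$. Conditioning on no wrap at most doubles this bound. So $V$, with its times and conditioned on no wrap, is a $(t+u)$-flow.

*Entropy of one step.* Fix $i\ge1$ and define three functions of $\omega$:

$$(Y^-,Y^+,A^+)=\begin{cases}(Y_i,\bot,\bot)&\text{if }Y_i\notin D_i,\\(\bot,Y_i,A_i)&\text{otherwise.}\end{cases}$$

Let $\mathcal F$ consist of $\omega^0,\dots,\omega^{i-2}$ and $S(\omega^{i-1})$. It determines $V_0,\dots,V_{i-1}$. The conditioning that defines $\omega^{i-1}$ involves only $\Gamma,Y_{i-1},G_{i-1}$. So, given $\mathcal F$, the request $Y_i(\omega^{i-1})$ is still uniform on its $\rho_i$ choices. Moreover, $V_i$ and one extra bit determine both $Y^-(\omega^{i-1})$ and $A^+(\omega^i)$. Therefore

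$$
\begin{aligned}
H(V_i\mid V_0,\dots,V_{i-1})&\ge H(Y^-(\omega^{i-1})\mid\mathcal F)+H(A^+(\omega^i)\mid\omega^0,\dots,\omega^{i-1})-1\\
&=H(Y^-\mid S)+H(A^+\mid\Gamma,Y_i,G_i)-1\\
&\ge H(Y^-\mid S)+H(A^+\mid Y^+)-O(1).
\end{aligned}\tag{4}
$$

The entropies in the last two lines are under $P$. The last step uses that $(\Gamma,G_i)$ takes at most $K^{m+2}$ values, and that $H(A^+\mid Y_i)=H(A^+\mid Y^+)$.

Let $\theta=P[Y_i\in D_i]$. Definition 6 and the bound on $|D_i|$ give

$$H(A^+)\ge\theta\log\frac{k}{2\cdot4^t},\qquad H(Y^+)\le1+\theta\log((q+1)k).$$

Since $S$ and one bit determine $A^+$, we also have $H(Y^+\mid A^+)\ge H(Y^+\mid S)-1$. The terms $\theta\log k$ cancel, so

$$H(A^+\mid Y^+)=H(Y^+\mid A^+)+H(A^+)-H(Y^+)\ge H(Y^+\mid S)-O(1).$$

Finally, $H(Y^-\mid S)+H(Y^+\mid S)\ge H(Y_i\mid S)=\mathbb E\log\rho_i$. Hence (4) is at least $\mathbb E\log\rho_i-O(1)$.

*Conclusion.* Summing over $i$ gives $H(V)\ge\ell\lambda_u-O(1)$. Splitting on whether a wrap occurs gives

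$$H(V)\le1+\ell h_{t+u}+\frac{\ell}{K}(\ell+1)\log n.$$

Divide by $\ell$ and use $(\ell+1)/K\le1/q$. □

**Lemma 4.** *With probability $1-o(1)$ as $n\to\infty$, Algorithm 1 samples a member of every target.*

*Proof.* Targets exist only if $m<C$, so assume this. Fix a target and a coloring as above. Since $\sum_u2^{-u}\le1$ and $0\le h_t\le2\log n$, telescoping gives

$$\sum_{t=0}^{T-1}\Big(\sum_{u=1}^Q2^{-u}h_{t+u}-h_t\Big)\le\sum_{u=1}^Q2^{-u}\sum_{t=0}^{T-1}(h_{t+u}-h_t)\le\sum_{u\ge1}2^{-u}\cdot2u\log n=4\log n.$$

Choose $t<T$ whose term on the left is at most $(4\log n)/T$. Take a $t$-flow with entropy at least $m_t(h_t-1)$. Cut it into $m_t/q$ *windows* of $q$ steps, with adjacent windows sharing an end. The requests of each window always form a member of $\mathcal G$. By subadditivity, the average entropy of a window is at least $q(h_t-1)$.

Let $\mu$ be the law of the sequence drawn in steps 4–5 under our coloring. A window $x$ has

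$$\mu(x)\ge n^{-2}\prod\frac{1}{K\,\mathsf h_n\cdot\mathrm{rank}},$$

where the product is over its $q-1$ bisections. Exactly $q/2^u$ of these bisect a segment of $2^u$ steps. By Lemma 3, the average of $\mathbb E\log(1/\mu(x))$ over the windows is at most

$$2\log n+q\log(K\mathsf h_n)+q\sum_{u=1}^Q2^{-u}\lambda_u\le3\log n+q\sum_{u=1}^Q2^{-u}h_{t+u}+O(\log\log n).$$

Subtracting the entropy, some window has a law $\mu'$ with

$$\mathbb E_{\mu'}\log\frac{\mu'(x)}{\mu(x)}\le(3+4q/T+o(1))\log n.$$

As $\mu'$ is supported on $\mathcal G$, Jensen's inequality bounds the left side below by $\log(1/\mu(\mathcal G))$. Including the probability $1/2$ of a suitable coloring, one sample hits $\mathcal G$ with probability at least $n^{-3-4q/T-o(1)}$. This bound is uniform over targets. So all samples miss $\mathcal G$ with probability at most $\exp(-n^{2-o(1)})$.

It remains to count the targets. Sort the at most $n^q$ sequences that start at a given request by their travel time to the hub. Those that meet the deadline form a prefix. A target is determined by its class, by $B$, and by one such prefix per request. So there are at most $n2^n(n^q+1)^n=\exp(O(n\log n))$ targets, and a union bound finishes the proof. □

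### 4.3 Approximation Analysis

We run GAS [15] on the index. The vehicles are processed in any order. Each takes a most profitable indexed set of unassigned requests that it can serve.

**Theorem 2.** *Fix $C$ and $\alpha\le1/32$. On a hub instance with $n$ requests, Algorithm 1 returns $n^{O(1+\alpha C/\log(2/\alpha))}$ groups. With probability $1-o(1)$ as $n\to\infty$, GAS on this index earns at least $\alpha\cdot OPT(W)$, simultaneously for all fleets $W$ and all vehicle orders.*

*Proof.* The size was bounded in Sec. 4.1. Assume the event of Lemma 4. Let $B^*$ be the set of requests served by GAS, and let $\mathsf{rev}_w$ be the revenue of vehicle $w$. Thus $ALG=p(B^*)=\sum_w\mathsf{rev}_w$. Any indexed set outside $B^*$ that $w$ can serve pays at most $\mathsf{rev}_w$.

Let $O_w$ be the set of $w$ in an optimal plan, and put $P_w=p(O_w\setminus B^*)$. Then $\sum_wP_w\ge OPT-ALG$. Let $O'_w$ consist of the requests of $O_w\setminus B^*$ that pay at least $P_w/(2C)$. Then $p(O'_w)\ge P_w/2$. There are two cases.

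(1) *No class has more than $m$ requests in $O'_w$.* Let $g$ consist of the $q_0$ best-paying requests of $O'_w$, or all of them if there are fewer. This set is indexed. If $g\ne O'_w$, let $p^*\le p(g)/q_0$ be its lowest payment. The remaining requests pay at most $mp^*$ in the class of $p^*$, and at most $2mp^*$ in all lower classes together. In either event $p(O'_w)\le(4m/q_0)\,p(g)$, so

$$\mathsf{rev}_w\ge p(g)\ge\frac{q_0P_w}{8m}\ge4\alpha P_w.$$

(2) *Some class $R_j$ has at least $m+1$ requests in $O'_w$.* Associate $w$ with one such class. Then $2^j\ge P_w/(4C)$, so $4\alpha P_w\le q2^j$. Call $w$ *starved* if $\mathsf{rev}_w<q2^j$. If $w$ is not starved, we again have $\mathsf{rev}_w\ge4\alpha P_w$.

Let $k_j$ be the number of starved vehicles associated with $R_j$. Suppose $qk_j>|B^*\cap R_j|$. Then these vehicles and $B^*\cap R_j$ define a target. One of them can therefore serve an indexed set of $q+1$ requests of $R_j\setminus B^*$, which contradicts its being starved. Hence $qk_j\le|B^*\cap R_j|$, and

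$$\sum_{w\text{ starved}}4\alpha P_w\le\sum_jk_jq2^j\le p(B^*)=ALG.$$

Adding the other vehicles gives $4\alpha(OPT-ALG)\le2\,ALG$. Thus $ALG\ge\frac{2\alpha}{1+2\alpha}OPT\ge\alpha\,OPT$. □

**Corollary 2.** *For all $C\ge2$ and $0<\alpha\le1$,*

$$\kappa_{\rm hub}(C,\alpha)=\Theta\Big(1+\frac{\alpha C}{\log(2/\alpha)}\Big).$$

*In particular, for every sufficiently large constant $\kappa$, the best fraction of revenue that $O(n^\kappa)$ groups can guarantee on hub instances is $\Theta(\log C/C)$ as $C\to\infty$, with constants depending on $\kappa$.*

*Proof.* Corollary 1 gives the lower bound. The upper bound is Theorem 2 for $\alpha\le1/32$, and Lemma 1 otherwise. For the last statement, $\alpha C/\log(2/\alpha)$ is bounded exactly when $\alpha=O(\log C/C)$. □

## 5. RELATED WORK

**Request groups in ridesharing.** Enumerating shareable groups before assigning vehicles goes back to shareability networks [13] and request-trip-vehicle graphs [4]. Martínez Mori and Samaranayake [11] round the assignment LP when the list of trips has polynomial size. The additive tree [15] and StructRide [14] speed up the enumeration. To our knowledge, the number of groups needed to preserve revenue for all fleets has not been studied.

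**Sparsifiers for matchings.** Goel, Kapralov and Khanna [9] tied matching covers to Ruzsa–Szemerédi graphs [12]. Ahmadian, Cohen and Roghani [1] study sparsification under independent vertex arrivals, whereas our hard fleets are strongly correlated.

The objects closest to one switch are the *matching contractors* of Assadi *et al.* [5], studied further by Hoppenworth, Mahabadi and Tarnawski [10]. These are unions of matchings in which the left endpoints of each matching have few other neighbors. We claim no novelty for this two-layer phenomenon. Our proof of Lemma 2 follows Alon, Moitra and Sudakov [2] in combining a strict convexity inequality with concentration over many coordinates. The ingredient added here is that a key is conveyed by a set of very short tags. This lets $C-1$ independent switches be chained with only $N^{d+\varepsilon}$ requests per layer. Property (∗) is the standard conflict-free coloring of intervals [8].

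**Routes chosen in advance.** Semi-oblivious routing also fixes candidate paths before the demand is known. Zuzic, Haeupler and Roeyskoe [16] show that a few sampled paths per pair give polylogarithmically competitive congestion in undirected graphs. A path there only has to connect its ends, while ours must collect unserved requests before a deadline. Our sampler borrows color-coding [3] and the midpoint recursion of Chekuri and Pál [6]. The entropy inequalities we use can be found in [7].

## 6. CONCLUSION

We studied how many request groups must be stored before the fleet is known. In the worst case, the exponent of the full additive tree is necessary for any guarantee above $1-1/C$, and every constant guarantee needs $n^{\Theta(C)}$ groups. For hub instances the exponent is $\Theta(1+\alpha C/\log(2/\alpha))$.

For arbitrary destinations and deadlines, a factor $O(\log(2/\alpha))$ remains between our bounds, because the route exchange of Lemma 3 would have to respect the delivery order as well. Our lower bound counts stored groups, so it does not restrict methods that search for groups after seeing the vehicles. It is also asymptotic and uses general metrics. Whether planar road networks admit smaller indexes is open.
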